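# The Exact Value of Covariate Balance Conditions in Regression Kink and Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predetermined covariates can be balanced at a cutoff in levels, slopes and higher derivatives. This paper determines what each condition is worth to the best estimator of a jump, a kink or a treatment effect derivative. We study local asymptotic minimax risk for differentiable estimands, under a Sobolev bound of integer order on the conditional distribution and continuous losses with finite limits at infinity. Every set of balance conditions acts exactly as a multiplication of the sample size, by a factor that does not depend on the loss. For a roughness norm that treats all standardized covariate directions alike, the factor has a closed form: each condition multiplies one of two variance components by a squared ratio of sines. When the covariates explain effect heterogeneity, slope balance improves on level balance for jumps, and curvature balance improves on both for treatment effect derivatives. In a kink design with a continuous conditional distribution, level balance does not lower the minimax risk at all. For mean effects and finitely many covariates, a feasible spline procedure with given smoothness constants comes arbitrarily close to the bound and yields honest confidence intervals.

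## 1 Introduction

Covariates improve precision in regression discontinuity designs (RDDs) and regression kink designs (RKDs) because their distribution passes smoothly through the cutoff. This smoothness consists of several restrictions: no jump, no kink, no change in curvature, and so on. We call the restriction on the $j$-th derivative the *balance condition of order $j$*. The regression adjustment of Calonico, Cattaneo, Farrell and Titiunik (2019, CCFT) uses one of them at a time, level balance for a jump and slope balance for a kink.

Ma, Sasaki and Yu (2026, MSY) found that conditions of different orders interact. Their entropy balancing weights impose level balance and can thereby reduce the variance of a *derivative* estimator. This raises a question that comparisons between particular estimators cannot settle: which balance conditions carry information about which estimands, and exactly how much?

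This paper answers the question when smoothness is measured by an integrated squared $m$-th derivative of the conditional distribution. The estimand is a jump in a derivative of order $\nu<m$, and the balance conditions have orders in an arbitrary set $S\subseteq\{0,\dots,m-1\}$. There are three results.

First, the local asymptotic minimax risk over all estimators depends on the restrictions through one constant (Theorem 1). This holds for every continuous loss with finite limits at infinity. The relative efficiency of two sets of restrictions is therefore exact and does not depend on the loss.

Second, the constant has a closed form (Theorem 2). Let $g_+$ and $g_-$ be the parts of the influence function explained by the covariates on the two sides, and let $\sigma^2$ be the sum of the two residual variances. For a mean effect, $g_+-g_-$ is the explained heterogeneity of the treatment effect. When roughness is measured in the $L^2$ norm, the constant is proportional to
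$$
V_S=\sigma^2+\frac{\operatorname{Var}[g_+-g_-]}{2}\prod_{\substack{j\in S\\ j-\nu\text{ odd}}}\rho_{j\nu}+\frac{\operatorname{Var}[g_++g_-]}{2}\prod_{\substack{j\in S\\ j-\nu\text{ even}}}\rho_{j\nu},
$$
where
$$
\rho_{j\nu}:=\frac{\sin^2\{(j-\nu)\pi/(2m)\}}{\sin^2\{(j+\nu+1)\pi/(2m)\}}. \tag{1}
$$
Since $\rho_{\nu\nu}=0$, the condition of order $\nu$ removes the last term. This is the familiar gain from regression adjustment. Conditions of the opposite parity act only on the heterogeneity term. The gain found by MSY is of this kind. It is available for treatment effect derivatives in an RDD, but vanishes in an RKD whose conditional distribution is continuous.

Third, for mean effects and finitely many covariates, the bound can be approached arbitrarily closely without knowing the distribution (Theorem 3). The estimator fits free splines to the outcome residuals and balanced splines to the covariates. It needs moment conditions and takes the smoothness constants as inputs.

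The closest work on covariates studies particular classes of estimators. Besides CCFT and MSY, this includes Frölich and Huber (2019), Ma and Yu (2020), and Noack, Olma and Rothe (2021), who find the best function of the covariates to subtract from the outcome. Armstrong and Kolesár (2018) and Imbens and Wager (2019) develop optimal procedures conditional on the regressors. Balance conditions restrict the distribution of the covariates, so their value requires treating the covariates as random.

Our methods build on Donoho and Liu (1991), who determine minimax risks of linear functionals up to a constant factor, and on the dilation arguments of Donoho and Low (1992). The additional observation is that dilation fixes the geometry of a whole least favorable subspace, so different designs share the same exact risk. The minimax linearity of splines is classical (Li, 1982). Our closed form interpolates between the sharp derivative inequalities of Kalyabin (2004) on the half-line and Taikov (1968) on the line. All proofs are in the Appendix.

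**Notation.** The data are $n$ i.i.d. copies of $(X,Y,Z)$, with score $X$, outcome $Y$ and covariates $Z$. Write $O:=(Y,Z)$. The cutoff is zero, and $s\in\{+,-\}$ indexes its sides. In an expression involving $x$, $s$ is the side of $x$. Let $\mu_A(x):=\mathrm E[A\mid X=x]$. The Sobolev space $W^m$ consists of functions, possibly Hilbert-valued, whose derivatives up to order $m$ are square integrable. One-sided derivatives at zero are written $u^{(j)}(0\pm)$.

## 2 Local minimax framework

### 2.1 Smoothness and restrictions at the cutoff

We localize around a baseline under which $O$ has law $P_x^0$ given $X=x$.

**Assumption 1.** (i) $X$ has a density that is continuous at zero, with value $\varphi>0$ there. (ii) For each $s$ there are a law $P_s$ and increasing sets $A_{s,k}$ with $P_s(A_{s,k})\to1$ such that the following holds for every $k$. For $x$ near zero on side $s$, the restriction of $P_x^0$ to $A_{s,k}$ has a $P_s$-density $q_x$, and $q_x\to1$ uniformly on $A_{s,k}$ as $x\to0$.

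For example, part (ii) holds if the conditional density is positive and jointly continuous up to the cutoff on each side.

Let $H_s$ be the space of mean-zero functions in $L^2(P_s)$, with norm $\|\cdot\|$, and let $\mathrm E_s$ denote expectation under $P_s$. Fix an integer $m\ge1$. A *perturbation* is a function $u$ with $u(x)\in H_s$ that belongs to $W^m$ on each half-line. It leaves the law of $X$ unchanged and defines
$$
\mathrm dP_x^u:=\mathrm dP_x^0+u(x)\,\mathrm dP_s .
$$
It is *admissible* if these measures are nonnegative.

Let $(\cdot,\cdot)_s$ be an inner product on $H_s$ whose norm is equivalent to $\|\cdot\|$. Put
$$
\langle u,v\rangle:=\int \mathrm E_s[u(x)v(x)]\,\mathrm dx,\qquad [u,v]:=\int\big(u^{(m)}(x),v^{(m)}(x)\big)_s\,\mathrm dx .
$$
We call $[u,u]$ the *roughness*. With the $L^2$ inner product, it is the usual spline roughness of the change in a conditional mean, summed over an orthonormal basis of functions of $O$. It therefore singles out no particular outcome.

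Call an element of $H_s$ *tame* if it is bounded and vanishes outside some $A_{s,k}$.

**Assumption 2.** For $j=0,\dots,m-1$, $\mathcal T_j$ is a closed subspace of $H_+\times H_-$ in which tame pairs are dense. The space $\mathcal D$ consists of the perturbations with $(u^{(j)}(0+),u^{(j)}(0-))\in\mathcal T_j$ for every $j$.

Balance conditions are the leading example and are specified in Section 3. For a smoothness constant $M>0$, the local neighborhoods are
$$
\mathcal U_n(K):=\{u\in\mathcal D\text{ admissible}:\ [u,u]\le M^2,\ n\varphi\langle u,u\rangle\le K\}.
$$
Fix $\nu\in\{0,\dots,m-1\}$ and define
$$
a:=\frac{2\nu+1}{2m},\qquad h:=(n\varphi M^2)^{-1/(2m)},\qquad N:=n\varphi h,\qquad r_n:=N^{-1/2}h^{-\nu}.
$$

**Assumption 3.** There are $\psi_s\in H_s$ such that the scalar estimand satisfies $\vartheta(u)=\vartheta(0)+Lu+o(r_n)$ uniformly on each $\mathcal U_n(K)$, where
$$
Lu:=\mathrm E_+[\psi_+u^{(\nu)}(0+)]-\mathrm E_-[\psi_-u^{(\nu)}(0-)].
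$$

For $\vartheta=\mu_Y^{(\nu)}(0+)-\mu_Y^{(\nu)}(0-)$ with square-integrable $Y$, this holds without remainder, with $\psi_s=Y-\mathrm E_sY$. Fuzzy ratios with a nonzero baseline denominator follow by differentiation.

The quantile RDD estimand is covered with $\nu=0$. Suppose the distribution function $F_s$ of $Y$ under $P_s$ has a positive derivative at its $\tau$-quantile $y_s$. The perturbation of $F_s$ varies between $y_s$ and $y$ by at most $\|u(0s)\|\,|F_s(y)-F_s(y_s)|^{1/2}$. Inverting gives Assumption 3 with $\psi_s=\{\tau-1(Y\le y_s)\}/F_s'(y_s)$.

### 2.2 The exact minimax risk

Define
$$
\mathscr V:=\sup\{(Lf)^2:\ f\in\mathcal D,\ \langle f,f\rangle+[f,f]\le1\},\qquad
\delta_n^2:=\mathscr Vr_n^2=\mathscr VM^{2a}(n\varphi)^{a-1}.
$$
Let $\mathcal L$ be the class of continuous losses $\ell:\mathbb R\to[0,\infty)$ with finite limits at $\pm\infty$.

The limiting risk comes from a Gaussian problem that depends only on $a$. Let
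$$
\gamma(\mathrm d\omega):=\pi^{-1}\sin(\pi a)\,\omega^{a-1}\,\mathrm d\omega,\qquad \omega>0 .
$$
In the *canonical problem*, one observes a Gaussian process $\xi(v)$, $v\in L^2(\gamma)$, with mean $\int vg\,\mathrm d\gamma$ and covariance $\int vv'\,\mathrm d\gamma$. The unknown $g\in L^2(\gamma)$ satisfies $\int\omega g^2\,\mathrm d\gamma\le1$, and the target is $\int g\,\mathrm d\gamma$. Denote the minimax risk by $\mathscr R_a(\ell)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\mathscr V>0$. For every $\ell\in\mathcal L$,*
$$
\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{u\in\mathcal U_n(K)}\mathrm E_u\,\ell\!\left(\frac{T_n-\vartheta(u)}{\delta_n}\right)=\mathscr R_a(\ell),
$$
*where the infimum is over all estimators. The same holds with $\limsup$ in place of $\liminf$.*

Thus, at a fixed $M$, restrictions that lower the constant from $\mathscr V$ to $\mathscr V'$ have exactly the effect of multiplying the sample size by
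$$
(\mathscr V/\mathscr V')^{2m/(2m-2\nu-1)}, \tag{2}
$$
for all these losses at once.

**Remark 1.** Squared error is obtained by letting $B\to\infty$ in $\min(x^2,B)$. The limit of $\mathscr R_a$ lies in $[0.8,1]$. Indeed, the estimator $\xi(1/(1+\omega))$ has maximal risk 1. This is also the minimax linear risk on the segment of multiples of $1/(1+\omega)$. For a bounded normal mean, the minimax linear risk is at most 1.25 times the minimax risk (Donoho, Liu and MacGibbon, 1990). The unknown constant cancels in every comparison between sets of restrictions.

## 3 The value of each balance condition

**Assumption 4.** $Z$ has the same law $Q$ under $P_+$ and $P_-$. The space $\mathcal Z$ is either a finite-dimensional space of mean-zero functions in $L^2(Q)$ or the space of all such functions. With $\Pi$ the orthogonal projection of $H_s$ onto $\mathcal Z$,
$$
\mathcal T_j=\{(v_+,v_-):\Pi v_+=\Pi v_-\}\ \text{ for } j\in S,\qquad \mathcal T_j=H_+\times H_-\ \text{ for }j\notin S .
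$$
For some $\kappa>0$, the roughness norm is $(v,v)_s=\|v-\Pi v\|^2+\kappa^{-2}\|\Pi v\|^2$.

If $\mathcal Z$ is spanned by the centered coordinates of $Z$, the restriction preserves the moment condition $\mu_Z^{(j)}(0+)=\mu_Z^{(j)}(0-)$. If $\mathcal Z$ is the whole space, it preserves balance of the entire covariate distribution. The constant $\kappa$ allows the covariates to be smoother or rougher than the residuals, and $\kappa=1$ gives the $L^2$ norm.

Put $g_s:=\Pi\psi_s$ and define the residual, heterogeneity and common components
$$
\sigma^2:=\sum_s\|\psi_s-g_s\|^2,\qquad \Delta:=\|g_+-g_-\|^2,\qquad \Gamma:=\|g_++g_-\|^2 .
$$
Let $c_j:=\prod_{i=1}^j\cot\{i\pi/(2m)\}$. Empty products equal one.

**Theorem 2.** *Under Assumptions 1, 3 and 4, Assumption 2 holds and $\mathscr V=c_\nu^2V_S/\sin(\pi a)$, where*
$$
V_S=\sigma^2+\frac{\kappa^{2a}}2\Bigg\{\Delta\prod_{\substack{j\in S\\ j-\nu\text{ odd}}}\rho_{j\nu}+\Gamma\prod_{\substack{j\in S\\ j-\nu\text{ even}}}\rho_{j\nu}\Bigg\}. \tag{3}
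$$
*Here $\rho_{\nu\nu}=0$, and $0<\rho_{j\nu}<1$ for $j\ne\nu$. Under full balance, $S=\{0,\dots,m-1\}$,*
$$
V_S=\sigma^2+\frac{\kappa^{2a}\Delta}{2m\,c_\nu^2}. \tag{4}
$$

Each condition removes a fixed fraction of one component, whatever other conditions are imposed. Adding an order $j\notin S$ lowers $V_S$ in exactly two cases:

- $j-\nu$ is odd and $\Delta>0$;
- $j-\nu$ is even, $\nu\notin S$ and $\Gamma>0$.

For $\kappa=1$, $V_\emptyset=\|\psi_+\|^2+\|\psi_-\|^2$, which is the constant without covariates.

Table 1 evaluates (3) at the cutoff covariances of the first design in MSY's quantile simulations, for a mean effect. These give $\sigma^2=1.82$, $\Delta=9$ and $\Gamma=12.96$.

**Table 1.** Values of $V_S$ with $\kappa=1$.

| Estimand | $m$ | $S=\emptyset$ | $\{0\}$ | $\{1\}$ | $\{0,1\}$ | $\{0,1,2\}$ |
|---|---|---|---|---|---|---|
| Jump ($\nu=0$) | 2 | 12.80 | 6.32 | 10.55 | 4.07 | – |
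| Jump ($\nu=0$) | 3 | 12.80 | 6.32 | 9.80 | 3.32 | 3.32 |
| Slope change ($\nu=1$) | 2 | 12.80 | 10.55 | 6.32 | 4.07 | – |
| Slope change ($\nu=1$) | 3 | 12.80 | 9.80 | 6.32 | 3.32 | 2.32 |

By (2), adding slope balance to level balance in the first row is worth 1.80 times the sample. Adding curvature balance in the last row is worth 2.05 times the sample.

A linear estimator obtains these gains only by imposing the conditions. Write $\mathcal D_S$ for the space $\mathcal D$ under Assumption 4.

**Proposition 1.** *Under the assumptions of Theorem 2, let $S'\subseteq S$. Suppose that square-integrable $H_s$-valued functions $k$ and $v$ satisfy*
$$
b(f):=\langle k,f\rangle-Lf=\int(v,f^{(m)})_s\,\mathrm dt\qquad\text{for all } f\in\mathcal D_{S'} .
$$
*Then $\sup\{\langle k,k\rangle+b(f)^2:f\in\mathcal D_S,\ [f,f]\le1\}\ge c_\nu^2V_{S'}/\sin(\pi a)$.*

Here $\langle k,k\rangle$ and $b(f)$ are the limiting variance and bias, in units of $r_n$, of an asymptotically linear estimator with equivalent kernel $k$. By Taylor's formula, the hypothesis holds for local polynomial kernels of order at least $m-1$ whose adjustment uses only the conditions in $S'$.

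## 4 Estimands in levels: sharp and quantile RDD

**Corollary 1.** *Under the assumptions of Theorem 2, let $\nu=0$ and $\kappa=1$. Level balance alone gives $V_{\{0\}}=\sigma^2+\Delta/2$. Full balance gives*
$$
V_S=\sigma^2+\frac{\Delta}{2m}.
$$

Consider a mean effect with $\mathcal Z$ unrestricted. Then $\Delta$ is the variance of the conditional average treatment effect at the cutoff. The value $\sigma^2+\Delta/2$ is the variance factor of the optimal adjustment of Noack, Olma and Rothe (2021). It is also half of Hahn's (1998) bound for an experiment with equal assignment probabilities.

The analogy with a randomized experiment thus gives the right constant when only levels are balanced. Under full balance it overstates the heterogeneity term by the factor $m$. The reason is that the cutoff is a boundary point for the outcome regressions but an interior point for the covariate distribution over which they are averaged. Corollary 1 applies equally to quantile effects, with the influence functions given in Section 2.1.

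## 5 Derivative estimation

### 5.1 Treatment effect derivative

In an RDD, the change in slope identifies the treatment effect derivative of Dong and Lewbel (2015).

**Corollary 2.** *Under the assumptions of Theorem 2, let $\nu=1$ and $\kappa=1$. Then*
$$
V_{\{1\}}=\sigma^2+\frac\Delta2,\qquad V_{\{0,1\}}=\sigma^2+\frac{\Delta}{8\cos^2\{\pi/(2m)\}},\qquad V_{\{0\}}=V_{\{0,1\}}+\frac\Gamma2 .
$$
*Full balance gives $V_S=\sigma^2+\Delta\tan^2\{\pi/(2m)\}/(2m)$.*

For $m=3$, the weight on $\Delta$ is $1/2$ under the condition used by CCFT and $1/6$ under the two conditions used by MSY. It falls to $1/18$ once curvature is balanced too.

MSY also consider a researcher who is willing to assume only level balance. Corollary 2 shows that this researcher keeps the entire common component $\Gamma/2$. If $\Delta=0$, the covariates do not lower the minimax risk, however well they predict the outcome.

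### 5.2 Sharp regression kink design

In the model of Card, Lee, Pei and Weber (2015), the outcome is $y(b(X),X,U)$ for a policy rule $b$ and an unobservable $U$. Suppose that $b$ is continuous, that $y$ is continuous in its first two arguments, and that the law of $(U,Z)$ given $X=x$ is continuous in total variation. Then the two limiting laws of $(Y,Z)$ coincide.

**Corollary 3.** *Under the assumptions of Theorem 2, let $\nu=1$, $P_+=P_-$ and $\psi_+=\psi_-$. Then $\mathscr V$ does not depend on the even orders in $S$, and $V_S=\sigma^2$ whenever $1\in S$. Moreover, $\mathscr V$ is unchanged if, for any collection of even $j$, $\mathcal T_j$ is replaced by $\{(v,v):v\in H_+\}$.*

Slope balance therefore exhausts the value of balance conditions in such a kink design. Level balance adds nothing, and neither does knowing that the whole distribution of $(Y,Z)$ is continuous. For particular local polynomial estimators, Card, Lee, Pei and Weber (2012) made a related observation about imposing continuity of the outcome mean.

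This is consistent with Theorem 5 of MSY. Their additional gain is a quadratic form in a difference of one-sided covariances, which is zero when $P_+=P_-$. In their kink simulations the covariate coefficients change at the cutoff, so the conditional distribution jumps even though its mean does not.

## 6 Estimation and inference for mean effects

The upper bound in Theorem 1 allows the estimator to use the baseline. We now remove that dependence for $\vartheta=\mu_Y^{(\nu)}(0+)-\mu_Y^{(\nu)}(0-)$ and $Z\in\mathbb R^{d_z}$, with $\mathcal Z$ spanned by the centered coordinates.

Choose a window $[-w_n,w_n]$ with $w_n\to0$ and $w_n/h\to\infty$. All sums and integrals in this section are over the window.

**Algorithm 1 (Balanced splines).** Fix $\lambda>0$.

*Step 1.* On each side, regress $Y$ on $(1,Z)$ by least squares. Call the slope $\widehat\beta_s$.

*Step 2.* Among functions in $W^m$ on each side, let $\widehat e$ minimize
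$$
\sum_i\{Y_i-\widehat\beta_s^\top Z_i-e(X_i)\}^2+\frac1{\lambda M^2}\int\big(e^{(m)}\big)^2 .
$$

*Step 3.* Among functions in $W^m$ on each side with $z^{(j)}(0+)=z^{(j)}(0-)$ for $j\in S$, let $\widehat z$ minimize
$$
\sum_i|Z_i-z(X_i)|^2+\frac1{\lambda\kappa^2M^2}\int\big|z^{(m)}\big|^2 .
$$

*Step 4.* Return
$$
\widehat\vartheta_\lambda:=\{\widehat e^{(\nu)}(0+)+\widehat\beta_+^\top\widehat z^{(\nu)}(0+)\}-\{\widehat e^{(\nu)}(0-)+\widehat\beta_-^\top\widehat z^{(\nu)}(0-)\}.
$$

This is an interacted adjustment in the spirit of Lin (2013), centered at the balanced fit $\widehat z$. It is a weighted sum of the outcomes, with signed weights that depend only on the scores and covariates.

To express uniformity, we let the conditional law of $O$ vary with $n$.

**Assumption 5.** (i) On each half of the window, the conditional mean of $O$ varies by $o(1)$ and its centered conditional fourth moments are uniformly bounded. Its conditional covariance matrix converges uniformly to a fixed positive definite matrix. The two limits have the same $Z$-block $\Omega$. Let $\beta_s$ and $\sigma_s^2$ be the regression slope and residual variance that they imply.

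(ii) $\mu_Y$ and $\mu_Z$ are in $W^m$ on each half, $\mu_Z^{(j)}(0+)=\mu_Z^{(j)}(0-)$ for $j\in S$, and
$$
\limsup_{n\to\infty}\int\left\{\frac{\big(\mu_Y^{(m)}-\beta_s^\top\mu_Z^{(m)}\big)^2}{\sigma_s^2}+\frac{\big|\Omega^{-1/2}\mu_Z^{(m)}\big|^2}{\kappa^2}\right\}\mathrm dx\le M^2 .
$$

Define $\delta_n$ through Theorem 2, with
$$
\sigma^2=\sigma_+^2+\sigma_-^2,\qquad \Delta=|\Omega^{1/2}(\beta_+-\beta_-)|^2,\qquad \Gamma=|\Omega^{1/2}(\beta_++\beta_-)|^2 .
$$
Let $\widehat\delta_n$ be its plug-in estimate, based on the sample covariances on the two halves and $\widehat\varphi:=\#\{i:|X_i|\le w_n\}/(2nw_n)$.

For a finite set $\Lambda\subset(0,\infty)$, let $C_\Lambda$ and $B_\Lambda$ be the matrices with entries
$$
C(\lambda,\lambda'):=\lambda\lambda'\,\frac{\lambda^{a-1}-\lambda'^{\,a-1}}{\lambda'-\lambda},\qquad B(\lambda,\lambda'):=\frac{\lambda'^{\,a}-\lambda^a}{\lambda'-\lambda}. \tag{5}
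$$
Their diagonal entries are the limits $(1-a)\lambda^a$ and $a\lambda^{a-1}$. Put $\mathcal E_\Lambda:=\{B_\Lambda^{1/2}v:|v|\le1\}$. A *combination rule* is a Lipschitz function $\Psi:\mathbb R^\Lambda\to\mathbb R$ with $\Psi(y+c\mathbf 1)=\Psi(y)+c$ for all $c\in\mathbb R$.

**Theorem 3.** *Suppose that Assumptions 1(i) and 5 hold.*

*(i) For every finite $\Lambda$,*
$$
\big((\widehat\vartheta_\lambda-\vartheta)/\delta_n\big)_{\lambda\in\Lambda}=b_n+\zeta_n+o_p(1).
$$
*Here $b_n$ is a function of the scores whose distance from $\mathcal E_\Lambda$ is $o_p(1)$. Given the scores, the law of $\zeta_n$ converges weakly in probability to $\mathrm N(0,C_\Lambda)$.*

*(ii) Let $\chi_\alpha$ be the $1-\alpha$ quantile of $|\mathrm N(\sqrt a,\,1-a)|$. The interval $\widehat\vartheta_1\pm\chi_\alpha\widehat\delta_n$ has asymptotic coverage at least $1-\alpha$.*

*(iii) For every $\ell\in\mathcal L$ and $\varepsilon>0$ there are a finite $\Lambda$ and a combination rule $\Psi$, depending only on $(a,\ell,\varepsilon)$, such that $T_n:=\widehat\delta_n\Psi\big((\widehat\vartheta_\lambda/\widehat\delta_n)_{\lambda\in\Lambda}\big)$ satisfies*
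$$
\limsup_{n\to\infty}\mathrm E\,\ell\{(T_n-\vartheta)/\delta_n\}\le\mathscr R_a(\ell)+\varepsilon .
$$

The interval in (ii) is bias-aware in the sense of Armstrong and Kolesár (2020). The limiting maximal mean squared error of the single estimator $\widehat\vartheta_1$ is at most $\delta_n^2$, which is within the factor 1.25 of the bound in Remark 1.

**Remark 2.** Assumption 5 covers the neighborhoods of Theorem 1. Suppose the baseline satisfies Assumptions 1 and 4, with bounded conditional eighth moments near zero and nonsingular limiting covariances. Suppose also that its conditional means are in $W^m$ on each side near zero and satisfy the balance conditions. On $\mathcal U_n(K)$ we have $\sup_x\|u(x)\|=O(N^{-1/2})$, so part (i) follows from the Cauchy–Schwarz inequality. In part (ii), the perturbation contributes at most $[u,u]$ by Bessel's inequality, and the baseline contribution vanishes as the window shrinks. Hence Theorem 3(iii) attains the bound of Theorem 1 up to $\varepsilon$.

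## 7 Conclusion

Under a Sobolev smoothness bound, each set of balance conditions is worth an exact multiple of the sample size. Formula (3) gives that multiple for every derivative order below the order of smoothness. The condition matching the estimand removes the covariate signal common to both sides. Conditions of the opposite parity remove explicit fractions of the effect heterogeneity. Level balance therefore helps with treatment effect derivatives under explained heterogeneity, but not in kink designs with a continuous conditional distribution.

The constants are specific to Sobolev classes, and we make no claim for Hölder classes. The feasible procedure is established for mean effects with $M$ and $\kappa$ given. Feasible attainment for other estimands and adaptation to unknown smoothness are not addressed here.

## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

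Armstrong, T. B. and M. Kolesár (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

Calonico, S., M. D. Cattaneo, M. H. Farrell and R. Titiunik (2019). Regression discontinuity designs using covariates. *Review of Economics and Statistics* 101, 442–451.

Card, D., D. S. Lee, Z. Pei and A. Weber (2012). Nonlinear policy rules and the identification and estimation of causal effects in a generalized regression kink design. NBER Working Paper 18564.

Card, D., D. S. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* 83, 2453–2483.

Dong, Y. and A. Lewbel (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. *Review of Economics and Statistics* 97, 1081–1092.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, III. *Annals of Statistics* 19, 668–701.

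Donoho, D. L., R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1416–1437.

Donoho, D. L. and M. G. Low (1992). Renormalization exponents and optimal pointwise rates of convergence. *Annals of Statistics* 20, 944–970.

Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22, 1–21.

Frölich, M. and M. Huber (2019). Including covariates in the regression discontinuity design. *Journal of Business & Economic Statistics* 37, 736–748.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101, 264–278.

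Kalyabin, G. A. (2004). Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funktsional'nyi Analiz i ego Prilozheniya* 38(3), 29–38.

Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Annals of Statistics* 10, 937–942.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Annals of Applied Statistics* 7, 295–318.

Lunev, A. A. and L. L. Oridoroga (2009). Exact constants in generalized inequalities for intermediate derivatives. *Matematicheskie Zametki* 85, 737–744.

Ma, J., Y. Sasaki and Z. Yu (2026). Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249.

Ma, J. and Z. Yu (2020). Empirical likelihood covariate adjustment for regression discontinuity designs. arXiv:2008.09263.

Noack, C., T. Olma and C. Rothe (2021, revised 2026). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942.

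Taikov, L. V. (1968). Kolmogorov-type inequalities and the best formulas for numerical differentiation. *Matematicheskie Zametki* 4, 233–238.

## Appendix

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\langle\cdot,\cdot\rangle$ and $[\cdot,\cdot]$ be nonnegative symmetric forms on a space that is a Hilbert space under their sum, and let $L$ be a bounded linear functional. For $\lambda>0$, define $k_\lambda$ by*
$$
Lf=\lambda\langle k_\lambda,f\rangle+[k_\lambda,f]\quad\text{for all }f, \tag{6}
$$
*and put $F(\lambda):=Lk_\lambda$. If $F(\lambda)=\mathscr V\lambda^{a-1}$ for all $\lambda$, then*
$$
\lambda\lambda'\langle k_\lambda,k_{\lambda'}\rangle=\mathscr VC(\lambda,\lambda'),\qquad [k_\lambda,k_{\lambda'}]=\mathscr VB(\lambda,\lambda'). \tag{7}
$$
*For a sequence of such problems with $F_n(\lambda)\to\mathscr V\lambda^{a-1}$ for every $\lambda$, (7) holds in the limit. The same is true for convergence in probability.*

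**Proof.** Taking $f=k_{\lambda'}$ in (6), and then exchanging $\lambda$ and $\lambda'$, gives
$$
F(\lambda')=\lambda\langle k_\lambda,k_{\lambda'}\rangle+[k_\lambda,k_{\lambda'}],\qquad F(\lambda)=\lambda'\langle k_\lambda,k_{\lambda'}\rangle+[k_\lambda,k_{\lambda'}].
$$
For $\lambda\ne\lambda'$, solving these equations proves all the claims.

For the diagonal, note that $F(\lambda)=\sup_f\{2Lf-\lambda\langle f,f\rangle-[f,f]\}$, with the supremum attained at $k_\lambda$. Hence $F$ is convex and $-\langle k_\lambda,k_\lambda\rangle$ is a subgradient at $\lambda$. A subgradient lies between the left and right difference quotients, so it equals, or converges to, $\mathscr V(a-1)\lambda^{a-2}$. Finally, $[k_\lambda,k_\lambda]=F(\lambda)-\lambda\langle k_\lambda,k_\lambda\rangle$. ∎

In the canonical problem the two forms are $\int gg'\,\mathrm d\gamma$ and $\int\omega gg'\,\mathrm d\gamma$. The representers are $p_\lambda(\omega):=1/(\lambda+\omega)$, and Euler's beta integral gives $\int p_\lambda\,\mathrm d\gamma=\lambda^{a-1}$. Thus (7) holds with $\mathscr V=1$. By (6), the errors of the estimators $\xi(\lambda p_\lambda)$, $\lambda\in\Lambda$, have joint law $\mathrm N(b,C_\Lambda)$, where $b$ ranges over exactly $\mathcal E_\Lambda$.

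**Lemma 2.** *Let $\ell\in\mathcal L$ and $\varepsilon>0$.*

*(i) In the canonical problem, some finitely supported prior on $\{g\in\operatorname{span}(p_\lambda:\lambda>0):\int\omega g^2\,\mathrm d\gamma<1\}$ has Bayes risk at least $\mathscr R_a(\ell)-\varepsilon$.*

*(ii) For some finite $\Lambda$ and combination rule $\Psi$, with $\zeta\sim\mathrm N(0,C_\Lambda)$,*
$$
\sup_{b\in\mathcal E_\Lambda}\mathrm E\,\ell\{\Psi(b+\zeta)\}\le\mathscr R_a(\ell)+\varepsilon .
$$

**Proof.** Let $R_0\le\mathscr R_a(\ell)$ be the supremum of the Bayes risks of finitely supported priors. We construct a combination of the $\xi(\lambda p_\lambda)$ with maximal risk at most $R_0+4\varepsilon$. Since $\varepsilon$ is arbitrary, this proves (ii) and also $R_0=\mathscr R_a(\ell)$.

*Step 1: a finite-dimensional problem.* Because $\ell\in\mathcal L$, we can choose $c>1$ with $\sup_x|\ell(c^{a/2}x)-\ell(x)|\le\varepsilon$. Let $I_j:=[c^j,c^{j+1})$ and $e_j:=1_{I_j}/\gamma(I_j)^{1/2}$. For $-J\le j<J$, the variables $\xi(e_j)$ are independent $\mathrm N(\theta_j,1)$, and Cauchy–Schwarz gives $\sum_jc^j\theta_j^2\le1$. Consider estimating
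$$
t(\theta):=\sum_j\gamma(I_j)^{1/2}\theta_j
$$
from these variables over this compact ellipsoid.

For any $\theta$ in the ellipsoid, $g=\sum_j\theta_je_{j-1}$ is a canonical parameter. Its target is $c^{-a/2}t(\theta)$, because $\gamma(I_{j-1})=c^{-a}\gamma(I_j)$. The variables $\xi(e_{j-1})$ are sufficient for this subfamily. Hence every finitely supported prior in the finite-dimensional problem has Bayes risk at most $R_0+\varepsilon$, whatever $J$ is.

*Step 2: a Lipschitz rule.* The risks of all rules are equicontinuous in $\theta$. The functions $\theta\mapsto\ell(d-t(\theta))$, $d\in\mathbb R$, form a totally bounded family. We may therefore restrict parameters and actions to finite sets at arbitrarily small cost, and apply the minimax theorem.

With finitely many atomless laws and finitely many actions, every randomized rule has a nonrandomized version with the same risks (Dvoretzky, Wald and Wolfowitz, 1951). Approximating that version in probability gives a Lipschitz rule $\Psi_0$ with maximal risk at most $R_0+2\varepsilon$.

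*Step 3: the tails.* In the canonical problem, use
$$
\xi(1_{(0,c^{-J})})+\Psi_0\big((\xi(e_j))_j\big).
$$
Its error differs from the error in Step 2 by two terms. One is a centered normal variable with variance $\gamma((0,c^{-J}))$. The other is $\int_{c^J}^\infty g\,\mathrm d\gamma$, whose square is at most $\int_{c^J}^\infty\omega^{-1}\mathrm d\gamma$. Both vanish as $J\to\infty$, since $0<a<1$. As $\ell$ is bounded and uniformly continuous, a large $J$, chosen before $\Psi_0$, gives maximal risk at most $R_0+3\varepsilon$.

*Step 4: approximation by a combination rule.* Put $\|v\|_*^2:=\int v^2(1+\omega^{-1})\,\mathrm d\gamma$. The absolute mean and the standard deviation of $\xi(v)$ are at most $\|v\|_*$, uniformly in $g$. The differences
$$
\lambda p_\lambda-p_1=\frac{(\lambda-1)\omega}{(\lambda+\omega)(1+\omega)}
$$
span a dense subspace for this norm. Indeed, a function $v$ orthogonal to all of them has $\int v(\lambda+\omega)^{-1}\mathrm d\gamma=0$ for all $\lambda\neq1$, so $v=0$ by uniqueness of the Stieltjes transform.

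Approximate each $e_j$, and $1_{(0,c^{-J})}-p_1$, by linear combinations of these differences. The estimator becomes $\xi(p_1)$ plus a Lipschitz function of finitely many differences $\xi(\lambda p_\lambda)-\xi(p_1)$. This is a combination rule, and its maximal risk can be kept below $R_0+4\varepsilon$.

*Step 5: part (i).* The same uniqueness argument shows that the $p_\lambda$ span a dense subspace of $L^2((1+\omega)\gamma)$. The Bayes risk of a finitely supported prior is continuous in its support points in this norm. Take a prior that nearly attains $R_0$, shrink its support points slightly, and approximate them. ∎

Call $f\in\mathcal D$ *simple* if, on each closed half-line, it is a finite sum of smooth compactly supported scalar functions times tame functions.

**Lemma 3.** *Under Assumptions 1 and 2, simple functions are dense in $\mathcal D$.*

**Proof.** Let $\chi$ be a smooth compactly supported function equal to one near zero. Write
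$$
f(t)=\chi(t)\sum_{j<m}\frac{t^j}{j!}f^{(j)}(0s)+f_0(t).
$$
In the first term, approximate each pair of derivatives by a tame pair in $\mathcal T_j$. The function $f_0$ has zero boundary derivatives of all orders below $m$. It is therefore a $W^m$ limit of finite sums of smooth scalar functions, compactly supported away from zero, times elements of $H_s$.

Tame functions are dense in $H_s$. To see this, recall that a dense subspace meets every closed subspace of finite codimension in a dense subset. ∎

**Proof of Theorem 1.** Substitute $u=N^{-1/2}f(\cdot/h)$. The two bounds in $\mathcal U_n(K)$ become $[f,f]\le1$ and $\langle f,f\rangle\le K$, and $Lu=r_nLf$.

The space $\mathcal D$ is invariant under $f\mapsto f(c\,\cdot)$ for $c>0$. This map multiplies $(Lf)^2$, $\langle f,f\rangle$ and $[f,f]$ by $c^{2\nu}$, $c^{-1}$ and $c^{2m-1}$, respectively. Taking $c=\lambda^{1/(2m)}$ gives
$$
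F(\lambda)=\sup_{f\in\mathcal D\setminus\{0\}}\frac{(Lf)^2}{\lambda\langle f,f\rangle+[f,f]}=\mathscr V\lambda^{a-1}. \tag{8}
$$
By Lemma 1, the linear map $p_\lambda\mapsto\mathscr V^{-1/2}k_\lambda$ preserves both quadratic forms. It carries the canonical target to $\mathscr V^{-1/2}L$.

*Lower bound.* Transfer the prior of Lemma 2(i) by this map and apply Lemma 3. We obtain simple $f_1,\dots,f_J$ with $[f_j,f_j]<1$ and prior weights $\pi_j$. In the Gaussian shift experiment with inner product $\langle\cdot,\cdot\rangle$, their Bayes risk for estimating $\mathscr V^{-1/2}Lf$ is at least $\mathscr R_a(\ell)-2\varepsilon$.

By Assumption 1, $u_{n,j}:=N^{-1/2}f_j(\cdot/h)$ belongs to $\mathcal U_n(K)$ for large $K$ and $n$. Its likelihood ratio with respect to the baseline is $D_{n,j}=\prod_i(1+\eta_{ij})$, where
$$
\eta_{ij}:=N^{-1/2}f_j(X_i/h)(O_i)/q_{X_i}(O_i),
$$
with $\eta_{ij}=0$ where the numerator vanishes. Under the baseline, $\mathrm E\eta_{ij}=0$, $|\eta_{ij}|=O(N^{-1/2})$ uniformly, and $n\mathrm E\eta_{ij}\eta_{il}\to\langle f_j,f_l\rangle$. Expanding the logarithm shows that $(D_{n,j})_j$ converges in law to the vector of Gaussian likelihood ratios. The limits have mean one, so the $D_{n,j}$ are uniformly integrable.

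The Bayes risk in the sample is
$$
\mathrm E_0\inf_{d\in\mathbb R}\sum_j\pi_jD_{n,j}\,\ell\!\left(d-\frac{\vartheta(u_{n,j})-\vartheta(0)}{\delta_n}\right).
$$
The infimum is Lipschitz in $(D_{n,j})_j$, and $\ell$ is uniformly continuous. By Assumption 3, this risk converges to the Gaussian Bayes risk. The lower bound follows.

*Upper bound.* Fix $K$, and take $\Lambda$ and $\Psi$ from Lemma 2(ii). Choose simple $\tilde k_\lambda$ within $\varepsilon'$ of $\lambda k_\lambda$, and set
$$
\tilde\vartheta_\lambda:=\vartheta(0)+r_nN^{-1/2}\sum_i\big\{\tilde k_\lambda(X_i/h)(O_i)-\mathrm E_0\tilde k_\lambda(X/h)(O)\big\}.
$$
Uniformly on $\mathcal U_n(K)$, the normalized sums have means $\langle\tilde k_\lambda,f\rangle+o(1)$. Their covariances are $\langle\tilde k_\lambda,\tilde k_{\lambda'}\rangle+o(1)$, because $P_x^0\to P_s$ in total variation and $\sup_x\|u(x)\|=O(N^{-1/2})$. The summands are $O(N^{-1/2})$, so the central limit theorem holds uniformly.

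By (6), $\lambda\langle k_\lambda,f\rangle-Lf=-[k_\lambda,f]$. By (7), the vector $(-\mathscr V^{-1/2}[k_\lambda,f])_\lambda$ lies in $\mathcal E_\Lambda$. Hence the normalized errors of the $\tilde\vartheta_\lambda$ are uniformly close in law to $\mathrm N(b,C_\Lambda)$ for some $b\in\mathcal E_\Lambda$, as $n\to\infty$ and then $\varepsilon'\to0$. For small $\varepsilon'$, the estimator $\delta_n\Psi((\tilde\vartheta_\lambda/\delta_n)_\lambda)$ has limiting maximal risk at most $\mathscr R_a(\ell)+2\varepsilon$. ∎

### A.2 Proofs of Theorem 2, Proposition 1 and Corollaries 1–3

The diagonal entries in the next lemma are Kalyabin's (2004) constants; see also Lunev and Oridoroga (2009). We need the whole matrix, and verify it by the standard completion of squares from linear-quadratic control.

**Lemma 4.** *Give the scalar space $W^m(0,\infty)$ the squared norm $\int f^2+(f^{(m)})^2$. The functionals $f\mapsto f^{(j)}(0)$, $0\le j<m$, have Gram matrix*
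$$
G_{jl}=\frac{(-1)^{j+l}c_jc_l}{\sin\{(j+l+1)\pi/(2m)\}} .
$$
*On the subspace where $f^{(j)}(0)=0$ for all $j\in J$, the squared norm of $f\mapsto f^{(\nu)}(0)$ is $G_{\nu\nu}\prod_{j\in J}\rho_{j\nu}$.*

**Proof.** Define $G$ by the displayed formula. Put $\theta:=\pi/(2m)$, $\alpha_j:=(j+\tfrac12)\theta$ and $t_j:=\tan\alpha_j$. The $t_j$ are positive and distinct, and
$$
\sin(\alpha_j+\alpha_l)=(t_j+t_l)\cos\alpha_j\cos\alpha_l .
$$
So $G$ is diagonally congruent to the Cauchy matrix $(1/(t_j+t_l))$ and is positive definite.

Set $G_{ml}=G_{jm}=0$, in agreement with $c_m=0$. The identity $\cot x+\cot y=\sin(x+y)/(\sin x\sin y)$, applied at $x=(j+1)\theta$ and $y=(l+1)\theta$, gives
$$
G_{j+1,l}+G_{j,l+1}+G_{j0}G_{l0}=1(j=l=m-1). \tag{9}
$$
The case $j=l=m-1$ follows directly from $c_{m-1}=1$.

Let $x:=(f,\dots,f^{(m-1)})^\top$. Then $x'=Ax+ef^{(m)}$, where $A$ is the shift matrix and $e$ is the last unit vector. Let $e_0$ be the first unit vector and $P:=G^{-1}$. Multiplying (9) by $P$ on both sides gives
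$$
PA+A^\top P+e_0e_0^\top=Pee^\top P .
$$
Consequently,
$$
f^2+(f^{(m)})^2=-(x^\top Px)'+(f^{(m)}+e^\top Px)^2 .
$$
For $f\in W^m$, $x(t)\to0$ as $t\to\infty$, so the squared norm of $f$ is at least $x(0)^\top Px(0)$.

Now solve $f^{(m)}=-e^\top Px$ from any initial value $x(0)$. Integrating the identity over $[0,T]$ and using $P>0$ shows that this solution has squared norm at most $x(0)^\top Px(0)$. Thus the least squared norm given $x(0)$ is $x(0)^\top G^{-1}x(0)$. By duality, $G$ is the Gram matrix.

The second claim is trivial if $\nu\in J$. Otherwise the squared norm is the Schur complement $\det G_{J\cup\{\nu\}}/\det G_J$. Cauchy's determinant formula evaluates it as
$$
G_{\nu\nu}\prod_{j\in J}\left(\frac{t_j-t_\nu}{t_j+t_\nu}\right)^2
=G_{\nu\nu}\prod_{j\in J}\frac{\sin^2(\alpha_j-\alpha_\nu)}{\sin^2(\alpha_j+\alpha_\nu)} .
$$
Each factor equals $\rho_{j\nu}$ and lies in $(0,1)$. ∎

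**Proof of Theorem 2.** *Assumption 2.* If $\mathcal Z$ is finite-dimensional or $j\notin S$, then $\mathcal T_j$ has finite codimension in $L^2(P_+)\times L^2(P_-)$. Tame pairs are then dense, as in Lemma 3.

In the remaining case, $\mathcal T_j$ consists of the pairs with a common conditional mean $g(Z)$. Bounded pairs are dense: truncate and recenter $g$, and truncate and conditionally recenter each residual. Given a bounded pair $(v_+,v_-)$, let $\pi_{s,k}:=P_s(A_{s,k}\mid Z)$ and $E_k:=\{\min_s\pi_{s,k}\ge1/2\}$. Define
$$
v_{s,k}:=1_{A_{s,k}}1_{E_k}\left\{v_s+\frac{g-\mathrm E_Q[g\mid E_k]-\mathrm E_s[1_{A_{s,k}}v_s\mid Z]}{\pi_{s,k}}\right\}.
$$
These functions are tame and share the conditional mean $1_{E_k}(g-\mathrm E_Q[g\mid E_k])$. They converge to $v_s$ by bounded convergence.

*Formula (3).* Write $f=f_\perp+f_Z$ with $f_Z:=\Pi f$. For $t>0$, put
$$
f_1(t):=\frac{f_Z(t)+(-1)^\nu f_Z(-t)}{\sqrt2},\qquad f_2(t):=\frac{f_Z(t)-(-1)^\nu f_Z(-t)}{\sqrt2}.
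$$
Both quadratic forms split into four parts, for $f_1$, $f_2$ and the two sides of $f_\perp$. The condition of order $j$ reads $f_1^{(j)}(0)=0$ if $j-\nu$ is odd, and $f_2^{(j)}(0)=0$ if $j-\nu$ is even. Moreover,
$$
\begin{aligned}
Lf={}&\mathrm E_+[(\psi_+-g_+)f_\perp^{(\nu)}(0+)]-\mathrm E_-[(\psi_--g_-)f_\perp^{(\nu)}(0-)]\\
&+2^{-1/2}\,\mathrm E_Q[(g_+-g_-)f_1^{(\nu)}(0)]+2^{-1/2}\,\mathrm E_Q[(g_++g_-)f_2^{(\nu)}(0)].
\end{aligned}
$$
So $\mathscr V$ is the sum of the squared norms of these four functionals. Projecting each part onto the direction that appears in its functional reduces it to the scalar problem of Lemma 4.

For $f_1$ and $f_2$, the roughness has weight $\kappa^{-2}$. The substitution $t\mapsto\kappa^{1/m}t$ shows that this multiplies the squared norm by $\kappa^{2a}$. Since $G_{\nu\nu}=c_\nu^2/\sin(\pi a)$, (3) follows.

*Formula (4).* A scalar $f$ on the half-line satisfies $f^{(j)}(0)=0$ for all $j<m$ with $j-\nu$ odd exactly when its extension $f(-t)=(-1)^\nu f(t)$ lies in $W^m(\mathbb R)$. The extension doubles the squared norm, and the representer of $f^{(\nu)}(0)$ on the line has this parity. By Plancherel's theorem,
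$$
G_{\nu\nu}\prod_{j<m,\ j-\nu\text{ odd}}\rho_{j\nu}=\frac{2}{2\pi}\int_{\mathbb R}\frac{\omega^{2\nu}}{1+\omega^{2m}}\,\mathrm d\omega=\frac1{m\sin(\pi a)} .
$$
The product is therefore $1/(mc_\nu^2)$. ∎

**Proof of Proposition 1.** Put $R:=\int(v,v)_s\,\mathrm dt$. On $\mathcal D_{S'}$ we have $Lf=\langle k,f\rangle-b(f)$, so Cauchy–Schwarz gives $G_{\nu\nu}V_{S'}\le\langle k,k\rangle+R$.

Smooth functions compactly supported away from zero belong to $\mathcal D_S$. Their $m$-th derivatives are dense in $L^2$, because a function orthogonal to all of them is a square-integrable polynomial on each half-line and hence zero. The supremum of $b(f)^2$ over $f\in\mathcal D_S$ with $[f,f]\le1$ therefore equals $R$. ∎

**Proof of Corollaries 1–3.** Corollaries 1 and 2 follow from (3), (4) and $\rho_{01}=1/(4\cos^2\{\pi/(2m)\})$. The first part of Corollary 3 is (3) with $\Delta=0$.

For the second part, replace $f\in\mathcal D_S$ by $\{f(t)+f(-t)\}/2$. This preserves the jumps in all odd derivatives, and hence $Lf$. It increases neither quadratic form, and it removes the jumps in all even derivatives. The additional restrictions therefore leave the supremum defining $\mathscr V$ unchanged. ∎

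### A.3 Proof of Theorem 3

Since $nw_n\to\infty$, Assumptions 1(i) and 5(i) and Chebyshev's inequality show that $\widehat\varphi$ and the sample covariances are consistent. Hence $\widehat\beta_s\to_p\beta_s$ and $\widehat\delta_n/\delta_n\to_p1$. We first analyze Algorithm 1 with $\beta_s$ in place of $\widehat\beta_s$.

*Step 1: rescaling.* Let
$$
A_i:=\big((Y_i-\beta_s^\top Z_i)/\sigma_s,\ \Omega^{-1/2}Z_i\big),\qquad \epsilon_i:=A_i-\mu_A(X_i),\qquad f_n(t):=\sqrt N\mu_A(ht).
$$
Then $\operatorname{Var}[\epsilon_i\mid X_i]=I+o(1)$ uniformly on the window.

Put $T:=w_n/h$. Let $\mathcal D^T$ consist of the $\mathbb R^{1+d_z}$-valued functions $f=(f_0,f_Z)$ that are in $W^m$ on $(-T,0)$ and $(0,T)$, with $f_Z$ balanced at the orders in $S$. Define the forms
$$
\langle f,f\rangle_n:=N^{-1}\sum_{|X_i|\le w_n}|f(X_i/h)|^2,\qquad [f,f]_T:=\int_{-T}^T\big\{(f_0^{(m)})^2+\kappa^{-2}|f_Z^{(m)}|^2\big\}\,\mathrm dt .
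$$
Let $Lf$ be the jump at zero of $\sigma_sf_0^{(\nu)}+\beta_s^\top\Omega^{1/2}f_Z^{(\nu)}$. Then $f_n\in\mathcal D^T$, $Lf_n=\vartheta/r_n$ and $\limsup_n[f_n,f_n]_T\le1$.

*Step 2: convergence of the dual norms.* Divide each half of $(-T,T)$ into intervals of length between one and two. Let $\varepsilon_n$ be the largest discrepancy between the measure $N^{-1}\#\{i:X_i/h\in\cdot\}$ and Lebesgue measure, over subintervals of these intervals. Continuity of the score density controls its mean. Bernstein's inequality on a grid controls its fluctuation, because $N$ is a positive power of $n$ up to a constant and there are $O(1/h)$ intervals. Thus $\varepsilon_n\to_p0$.

Integration by parts and the Sobolev inequality on each interval give
$$
\left|\langle f,f\rangle_n-\int_{-T}^T|f|^2\right|\le O(1)\,\varepsilon_n\left\{\int_{-T}^T|f|^2+[f,f]_T\right\}. \tag{10}
$$
Hence, with probability tending to one, Lemma 1 applies to $\langle\cdot,\cdot\rangle_n$ and $[\cdot,\cdot]_T$. Call the resulting objects $k_{n,\lambda}$ and $F_n$.

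Next compare the window with the line. Restriction to the window preserves $L$ and does not increase the Sobolev norm. Conversely, let $0\le\chi\le1$ be smooth, supported in $(-1,1)$ and equal to one near zero. Multiplication by $\chi(t/T)$ extends a function on the window to the line and preserves $L$ and balance. By Leibniz's rule and the inequalities for intermediate derivatives, it increases the norm by a factor of at most $1+O(1/T)$.

The dual norm on the line is given by (8) and the calculation in the proof of Theorem 2. Together with (10), this yields $F_n(\lambda)\to_p\mathscr V\lambda^{a-1}$. By Lemma 1,
$$
\lambda\lambda'\langle k_{n,\lambda},k_{n,\lambda'}\rangle_n\to_p\mathscr VC(\lambda,\lambda'),\qquad [k_{n,\lambda},k_{n,\lambda'}]_T\to_p\mathscr VB(\lambda,\lambda'). \tag{11}
$$

*Step 3: the estimation error.* Spline smoothing is linear and acts in the same way on every covariate. The rescaled fit $\widehat f$ therefore minimizes
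$$
\lambda N^{-1}\sum_i|\sqrt NA_i-f(X_i/h)|^2+[f,f]_T
$$
over $\mathcal D^T$. Evaluate its normal equations in the direction $k_{n,\lambda}$ and use (6). This gives the exact identity
$$
\frac{\widehat\vartheta_\lambda-\vartheta}{r_n}=L\widehat f-Lf_n=-[k_{n,\lambda},f_n]_T+\frac{\lambda}{\sqrt N}\sum_ik_{n,\lambda}(X_i/h)^\top\epsilon_i . \tag{12}
$$
Divide the two terms by $\sqrt{\mathscr V}$ to define $b_n$ and $\zeta_n$.

By (11) and the bound on $[f_n,f_n]_T$, the distance from $b_n$ to $\mathcal E_\Lambda$ is $o_p(1)$. Also by (11), the conditional covariance of $\zeta_n$ converges to $C_\Lambda$. By (10) and the Sobolev inequality, $\sup_t|k_{n,\lambda}(t)|=O_p(1)$. Hence
$$
N^{-2}\sum_i|k_{n,\lambda}(X_i/h)|^4=O_p(N^{-1}),
$$
and Lyapunov's theorem applies conditionally on the scores.

*Step 4: estimated slopes.* Replacing $\beta_s$ by $\widehat\beta_s$ changes the estimate on side $s$ by $(\widehat\beta_s-\beta_s)^\top$ times the difference of two estimates of $\mu_Z^{(\nu)}(0s)$. One comes from the balanced spline, and the other from the free spline of Algorithm 1 applied to $Z$.

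The identity (12) holds for each coordinate of both estimates. Their dual norms are $O_p(1)$ by (10), so both errors are $O_p(r_n)$. The change is therefore $o_p(r_n)$, which proves (i).

*Step 5: parts (ii) and (iii).* For $\Lambda=\{1\}$, the limiting variance is $1-a$ and $|b_n|\le\sqrt a+o_p(1)$. The probability that $|\mathrm N(b,1-a)|\le\chi_\alpha$ decreases in $|b|$, which gives (ii).

For (iii), take $\Lambda$ and $\Psi$ from Lemma 2(ii). By the defining property of a combination rule and its Lipschitz continuity,
$$
\frac{T_n-\vartheta}{\delta_n}=\frac{\widehat\delta_n}{\delta_n}\,\Psi\Big(\big((\widehat\vartheta_\lambda-\vartheta)/\widehat\delta_n\big)_{\lambda\in\Lambda}\Big)=\Psi(b_n+\zeta_n)+o_p(1).
$$
Since $\ell$ is bounded and uniformly continuous, conditioning on the scores and applying Lemma 2(ii) proves the claim. ∎
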